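\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{{\rm T}}
\newcommand{\D}{\mathcal D}

\title{Optimal Safe Screening for Mixed-Norm Regularization:\\ Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe screening speeds up $\ell_1/\ell_q$-regularized least squares by removing groups that are certain to vanish in the solution. The Smin rule of Wang, Liu and Ye does this for every $q\ge1$, using the solution at the previous regularization parameter. We determine the largest parameter step over which this information proves a given group inactive, and call it the \emph{horizon} of the group. For every $q>1$, Smin and the later sphere tests can miss the horizon by an unbounded factor, even for groups of two features. We propose a safe polynomial-time rule that, for $2\le q<\infty$, reaches the horizon up to the factor $q-1+\eps$, whatever the dimension and the data. Under the Small-Set Expansion Hypothesis, the constant $q-1$ is optimal. For $1<q<2$, we show that the best factor is of the order of the $q$-th power of the best approximation ratio for a matrix norm. The key tool is a semidefinite bound for the $\ell_{\bar q}$ norm on an off-center ellipsoid, which is exact up to the sharp factor $\sqrt{q-1}$ in the radius.
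\end{abstract}

\section{Introduction}

Mixed norms are a standard way to select variables in groups. Given a response $Y\in\R^m$ and matrices $B_1,\dots,B_{n_g}$ with $m$ rows, one for each group, the $\ell_1/\ell_q$-regularized least squares problem is
\begin{equation}\label{eq:P}
\min_{X}\ \frac12\Big\|Y-\sum_iB_iX_i\Big\|_2^2+\lambda\sum_i\|X_i\|_q,\qquad 1\le q\le\infty .
\end{equation}
It is usually solved for a decreasing sequence of values of $\lambda$, and most groups are inactive ($X_i=0$) at each of them. It therefore pays to detect inactive groups before calling a solver.

\subsection{Screening Methods for (\ref{eq:P})}

Write $p=\bar q=q/(q-1)$. The dual optimum $\theta^*(\lambda)$ is the Euclidean projection of $Y/\lambda$ onto
\[
\mathcal F=\{\theta:\|B_i^\T\theta\|_p\le1\text{ for all }i\}.
\]
By the KKT conditions, every solution $X$ of (\ref{eq:P}) satisfies
\begin{equation}\label{eq:KKT}
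Y-\sum_iB_iX_i=\lambda\theta^*(\lambda),\qquad\qquad \|B_i^\T\theta^*(\lambda)\|_p<1\ \Rightarrow\ X_i=0 .
\end{equation}
Suppose that $\theta^*(\lambda')$ is known and $\lambda''<\lambda'$. Wang, Liu and Ye \cite{WLY} enclose $\theta^*(\lambda'')$ in a ball with center $o$ and radius $r$. Their screening theorem (Smin) states that group $i$ is inactive at $\lambda''$ if
\begin{equation}\label{eq:sphere}
\|B_i^\T o\|_p+rT<1,
\end{equation}
where $T$ is the $\ell_p$ norm of the vector of Euclidean column norms of $B_i$. Later work has produced other balls and domes, and allows the operator norm $\|B_i^\T\|_{2\to p}$ in place of $T$. For general $q$, however, the test has remained the triangle inequality (\ref{eq:sphere}). The exact test would require maximizing a convex function over the region.

\subsection{Main Contributions}

We measure the step by $\Delta=\lambda'/\lambda''-1$. We call a rule \emph{groupwise} if it decides on group $i$ from $B_i$, $Y$ and the previous dual optimum with its normal vector, without reading the other groups. Smin is groupwise. So are the rules of \cite{EDPP,Sasvi,Gap,DS,Holder,RYU} when they are built from the solution at $\lambda'$. Our contributions are as follows.

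\begin{enumerate}
\item We determine the horizon $\Delta^*$ of a group. The group is provably inactive for $\Delta<\Delta^*$, and no safe groupwise rule can discard it for $\Delta>\Delta^*$ (Theorem~\ref{thm:horizon}). A safe rule has \emph{loss} $K$ if it discards the group whenever $K\Delta<\Delta^*$. For every $q>1$, tests of the form (\ref{eq:sphere}) have no finite loss, whichever safe ball and operator norm bound they use (Theorem~\ref{thm:sphere}).

\item We develop a {\bf sl}ice {\bf s}creening rule (SLS) that runs in polynomial time. Our main result, Theorem~\ref{thm:main}, is that its loss is arbitrarily close to
\[
q-1\qquad\text{for every }2\le q<\infty .
\]
For groups of size $n$, its loss is $O(n)$ when $q=\infty$. When $1<q<2$ it is $O(\alpha^q)$, where $\alpha$ is any available approximation ratio for the $2\to p$ norm. In particular it is $O(n^{0.18})$ for each such $q$.

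\item We prove matching lower bounds for $1<q<\infty$. Under the Small-Set Expansion Hypothesis, no polynomial-time groupwise rule has loss below $q-1$ for $2<q<\infty$, or constant loss for $q=\infty$ (Theorem~\ref{thm:hard}). For $1<q<2$, a rule with loss $K$ yields an $O(K^{1/q})$-approximation of the $2\to p$ norm (Theorem~\ref{thm:converse}).
\end{enumerate}

\subsection{Related Work}

\emph{Safe regions.} Safe screening was introduced in \cite{SAFE}. The closest predecessor of our region is the Sasvi dome \cite{Sasvi}, extended to general norms in \cite{DS}; see also \cite{Holder}. Our region is that dome with one more cut. Safe balls were developed in \cite{EDPP,Gap,DS}, and the RYU framework \cite{RYU} unifies and improves them.

\emph{Tests.} For $q=1$ the maximum over a dome has a closed form \cite{Sasvi}. For $q=2$ most rules use (\ref{eq:sphere}) \cite{Bonnefoy,Gap}, although the maximum over a ball is a tractable trust-region problem, as exploited in \cite{MTFL}. The new difficulties are thus at $q\ne1,2$. There we know of no earlier rule with a finite loss.

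\emph{Matrix norms.} Semidefinite relaxations approximate the $2\to p$ norm within a constant for $p\le2$ \cite{Nesterov,Steinberg}. For $p>2$, see \cite{Steinberg,Barak,HT}. Related relaxations for set containment appear in \cite{KSA}. These results approximate the \emph{value} of a maximum within a factor. That does not help when $\|B_i^\T o\|_p$ is close to $1$, and we need a guarantee on the \emph{radius} instead.

\emph{Techniques.} Our rounding uses random signs in an eigenbasis, as in \cite{NRT}, but with biased signs. Its analysis rests on the inequality of Ball, Carlen and Lieb \cite{BCL}, applied one step at a time as in \cite{RX}. The expansion of $|x+h|^p$ in Lemma~\ref{lem:large} is of the kind used in \cite{AKPS}. Small-set expansion was used to prove hardness for matrix norms in \cite{Barak} and for sparse PCA in \cite{CPR}.

\subsection{Notation}

We fix a group $i$ of size $n$ and put $A=B_i^\T\in\R^{n\times m}$. The norm $\|\cdot\|$ is Euclidean, $\|M\|_{2\to p}=\max_{\|u\|\le1}\|Mu\|_p$, and $\|\xi\|_{L_p}=(\E|\xi|^p)^{1/p}$ for a random variable $\xi$. For $z\in\R^n$ and $M\in\R^{n\times m}$ with rows $a_1,\dots,a_n$, let $T_M=\|(\|a_j\|)_j\|_p\ge\|M\|_{2\to p}$, and let
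\begin{equation}\label{eq:phi}
\varphi(z,M,r)=\max_{\|u\|\le r}\|z+Mu\|_p=\max_{\|d\|_q\le1}\big(\ip dz+r\|M^\T d\|\big).
\end{equation}
We write $\varphi(r)$ when $z$ and $M$ are fixed. In statements about running time, $q$ is a fixed rational number or $\infty$, and the data are rational.

\section{The Proposed Screening Method (SLS) for $\ell_1/\ell_q$-Regularized Problems}

Section~\ref{s:region} finds the exact set of possible dual optima. Section~\ref{s:bound} bounds the norm on a ball. Section~\ref{s:rule} combines the two by cutting the region into balls.

\subsection{Determining the Possible Region for $\theta^*(\lambda'')$}\label{s:region}

Let $0<\lambda'\le\lambda_{\max}=\max_j\|B_j^\T Y\|_p$, and put $y=Y/\lambda'$ and $\theta'=\theta^*(\lambda')$. There are a vector $b$ and a number $\tau\ge0$ such that
\begin{equation}\label{eq:local}
y=\theta'+\tau b,\qquad\ip b{\theta'}=1,\qquad \ip b\theta\le1\ \text{ for all }\theta\in\mathcal F .
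\end{equation}
If $\lambda'<\lambda_{\max}$, take $\tau=\ip{y-\theta'}{\theta'}$ and $b=(y-\theta')/\tau$. Here $\tau>0$ because $0$ is interior to $\mathcal F$. If $\lambda'=\lambda_{\max}$, take $\tau=0$ and let $b$ be a scaled outer normal of $\mathcal F$ at $\theta'=y$, as in \cite{WLY}.

The ball of Smin contains $\theta'$, so Smin can only discard groups with
\[
g:=1-\|A\theta'\|_p>0 .
\]
We consider these groups throughout.

\begin{definition}
\emph{Local data} are a tuple $(\lambda',\theta',b,\tau,A)$ with $\lambda'>0$, $\ip b{\theta'}=1$, $\tau\ge0$ and $g>0$. A problem (\ref{eq:P}) is \emph{consistent} with them if $Y=\lambda'(\theta'+\tau b)$, $B_i=A^\T$, $\theta'\in\mathcal F$, and (\ref{eq:local}) holds. A \emph{groupwise rule} receives local data and a step $\Delta>0$, and keeps or discards the group. It is \emph{safe} if it discards only when $X_i=0$ in every solution of every consistent problem at $\lambda''=\lambda'/(1+\Delta)$. It is \emph{efficient} if its running time is polynomial in the input length and $\log(1/g)$.
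\end{definition}

Consistency implies $\theta^*(\lambda')=\theta'$. The local data also determine the fit $\lambda'\tau b$ and the mixed norm $\lambda'\tau$ of the previous primal solution, which are the quantities used by duality-gap rules.

For $u\in\R^m$ put $s(u)=-\ip bu$ and $t(u)=\ip yu$, and define
\begin{equation}\label{eq:D}
\D(\Delta)=\{u:\ 0\le s(u)\le2,\ \ \|u\|^2+\tau s(u)\le\Delta\,t(u)\}.
\end{equation}
This set is compact and convex, and it contains $0$. On it, $t(u)\ge0$ and $\|u\|\le\Delta\|y\|$. In particular it grows with $\Delta$.

\begin{lemma}\label{lem:region}
Every consistent problem has $\theta^*(\lambda'')\in\theta'+\D(\Delta)$. Conversely, for each $\theta\in\theta'+\D(\Delta)$ there is a problem with two single-feature groups and response $Y$ that satisfies (\ref{eq:local}), $\theta^*(\lambda')=\theta'$ and $\theta^*(\lambda'')=\theta$.
\end{lemma}

\begin{proof}
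For $\theta=\theta'+u$ put $c=(1+\Delta)y-\theta$. Then
\[
\ip cu=\Delta t(u)-\tau s(u)-\|u\|^2 .
\]
If $\theta=\theta^*(\lambda'')$, this is nonnegative by the variational inequality for the projection. Since $\mathcal F=-\mathcal F$, we also have $|\ip b\theta|\le1$, that is, $0\le s(u)\le2$.

Conversely, let $u\in\D(\Delta)$. From $t(u)=\ip{\theta'}u-\tau s(u)$ we get $\|u\|^2\le\Delta\ip{\theta'}u$, and so $\|u\|\le\Delta\|\theta'\|$. Moreover $u\ne\Delta\theta'$, because $s(\Delta\theta')<0$. Hence
\[
\ip c{\theta'}=\Delta\|\theta'\|^2-\ip u{\theta'}+(1+\Delta)\tau>0,\qquad \ip c\theta=\ip c{\theta'}+\ip cu\ge\ip c{\theta'} .
\]
Take the features $b$ and $c/\ip c\theta$. Both $\theta'$ and $\theta$ are dual feasible. The vector $b$ is an outer normal at $\theta'$, and $c$ is an outer normal at $\theta$. So these points are the projections of $y$ and $(1+\Delta)y$.
\end{proof}

Thus every safe region built from $Y,\lambda',\theta',b$ contains $\theta'+\D(\Delta)$.

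\begin{definition}
Let $\Phi(\Delta)=\max_{u\in\D(\Delta)}\|A(\theta'+u)\|_p$. The \emph{horizon} is $\Delta^*=\sup\{\Delta:\Phi(\Delta)\le1\}\in(0,\infty]$. A groupwise rule has \emph{loss} $K\ge1$ if it is safe and discards the group whenever $K\Delta<\Delta^*$.
\end{definition}

The next lemma shows that $\Phi$ stays a definite distance below $1$ before the horizon.

\begin{lemma}\label{lem:margin}
Let $0<\eps\le1$ and $\zeta=\eps g/(2+\|b\|\|\theta'\|)$. If $\Phi((1+\eps)^2\Delta)\le1$, then $\Phi(\Delta)\le1-\zeta$.
\end{lemma}

\begin{proof}
Let $u\in\D(\Delta)$, $s=s(u)$, $h=\eps/(1+\|b\|\|\theta'\|)$ and $\tilde u=u+h(u+s\theta')$. Then $s(\tilde u)=s$. Since $\ip y{\theta'}>0$, we have $t(\tilde u)\ge t(u)$. Since $s\le\|b\|\|u\|$, we have $\|\tilde u\|\le(1+\eps)\|u\|$. So $\tilde u\in\D((1+\eps)^2\Delta)$. Now
\[
\theta'+u=\frac{(\theta'+\tilde u)+h(1-s)\theta'}{1+h},\qquad |1-s|\le1 ,
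\]
which gives $\|A(\theta'+u)\|_p\le1-hg/(1+h)\le1-\zeta$.
\end{proof}

\begin{theorem}\label{thm:horizon}
If $\Delta<\Delta^*$, then $X_i=0$ in every solution of every consistent problem at $\lambda''$. If $\Phi(\Delta)>1$, and in particular if $\Delta>\Delta^*$, some consistent problem has $X_i\ne0$ in all its solutions at $\lambda''$.
\end{theorem}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:region} and~\ref{lem:margin} and (\ref{eq:KKT}). For the second, choose $\theta\in\theta'+\D(\Delta)$ with $\|A\theta\|_p>1$, and add the group $A^\T$ to the problem of Lemma~\ref{lem:region}. The result is consistent. A solution with $X_i=0$ would also solve the two-feature problem, so its residual would be $\lambda''\theta$. By (\ref{eq:KKT}), $\theta$ would then be dual feasible for the enlarged problem, which it is not.
\end{proof}

\subsection{Estimating the Upper Bound on a Ball}\label{s:bound}

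We first treat $2\le q<\infty$. Then $1<p\le2$, and we put $\rho=\sqrt{p-1}=1/\sqrt{q-1}$. Replacing $dd^\T$ by a matrix in (\ref{eq:phi}) gives
\begin{equation}\label{eq:psi}
\psi(z,M,r)=\max\Big\{\sqrt{z^\T Zz}+r\sqrt{{\rm tr}(MM^\T Z)}\ :\ Z\succeq0,\ \sum_jZ_{jj}^{q/2}\le1\Big\}.
\end{equation}
This is the maximum of a concave function over an explicit convex body of $n\times n$ matrices. The ellipsoid method \cite{GLS} computes it within $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.

To analyze $\psi$ we use the following inequality of \cite{BCL}, valid for $1<p\le2$:
\begin{equation}\label{eq:BCL}
\|\xi+\xi'\|_{L_p}^2+\|\xi-\xi'\|_{L_p}^2\ge2\|\xi\|_{L_p}^2+2(p-1)\|\xi'\|_{L_p}^2 .
\end{equation}

\begin{lemma}\label{lem:round}
Let $1<p\le2$, $\mu\in\R^m$ and $\Sigma\succeq0$, with $\|\mu\|^2+{\rm tr}\,\Sigma\le1$. There is a random vector $u$ with $\|u\|\le1$ such that, for all $x\in\R$ and $a\in\R^m$,
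\[
\|x+\ip au\|_{L_p}^2\ge(x+\rho\ip a\mu)^2+\rho^2a^\T\Sigma a .
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a random variable with values $\pm h$. By (\ref{eq:BCL}), the continuous function $v\mapsto\|x+v\xi\|_{L_p}^2-\rho^2h^2v^2$ is midpoint convex, and hence convex. If $x\ne0$, its derivative at $0$ is $2x\E\xi$. Comparing its value at $1$ with the tangent at $0$ gives
\begin{equation}\label{eq:two}
\|x+\xi\|_{L_p}^2\ge x^2+2x\E\xi+\rho^2h^2 .
\end{equation}
This is also true for $x=0$.

Choose orthonormal coordinates in which $\Sigma={\rm diag}(\sigma_k^2)$, and put $h_k=(\mu_k^2+\sigma_k^2)^{1/2}$. Let the coordinates $u_k\in\{\pm h_k\}$ be independent with $\E u_k=\rho\mu_k$. This is possible because $|\rho\mu_k|\le h_k$. Then $\|u\|^2=\|\mu\|^2+{\rm tr}\,\Sigma\le1$, and (\ref{eq:two}) becomes
\[
\|x+a_ku_k\|_{L_p}^2\ge(x+\rho a_k\mu_k)^2+\rho^2a_k^2\sigma_k^2 .
\]
Let $S$ be a function of $u_1,\dots,u_{k-1}$. We apply the last inequality conditionally on $S$, and then the reverse Minkowski inequality for the exponent $p/2\le1$:
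\[
\|S+a_ku_k\|_{L_p}^2\ge\big\|(S+\rho a_k\mu_k)^2+\rho^2a_k^2\sigma_k^2\big\|_{L_{p/2}}\ge\|S+\rho a_k\mu_k\|_{L_p}^2+\rho^2a_k^2\sigma_k^2 .
\]
Using this for $k=m,m-1,\dots,1$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:ball}
Let $2\le q<\infty$. For all $z$, $M$ and $r\ge0$,
\[
\varphi(z,M,r)\le\psi(z,M,r)\le\min\big\{\varphi(z,M,\sqrt{q-1}\,r),\ \|z\|_p+rT_M\big\}.
\]
The constant $\sqrt{q-1}$ cannot be reduced.
\end{theorem}

\begin{proof}
The first inequality follows by taking $Z=dd^\T$. Let $Z=VV^\T$ be optimal in (\ref{eq:psi}), where the rows $v_j$ of $V$ satisfy $\sum_j\|v_j\|^q\le1$. Then
\[
\psi=\Big\|\sum_jz_jv_j\Big\|+r\Big\|\sum_jv_ja_j^\T\Big\|_F ,
\]
and the triangle and H\"older inequalities give $\psi\le\|z\|_p+rT_M$.

For the remaining inequality, rescale $M$ so that $r=\rho$. We must show that $\psi\le\varphi(1)$. Choose a unit vector $e$ and a matrix $\Gamma$ with $\|\Gamma\|_F=1$ that are dual to the two norms above. Then
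\[
\psi=\sum_j\ip{v_j}{z_je+\rho\Gamma a_j}\le\Big(\sum_j\|z_je+\rho\Gamma a_j\|^p\Big)^{1/p}.
\]
Put $\mu=\Gamma^\T e$ and $\Sigma=\Gamma^\T(I-ee^\T)\Gamma\succeq0$. We have $\|\mu\|^2+{\rm tr}\,\Sigma=1$ and
\[
\|z_je+\rho\Gamma a_j\|^2=(z_j+\rho\ip{a_j}\mu)^2+\rho^2a_j^\T\Sigma a_j .
\]
The random vector of Lemma~\ref{lem:round} therefore gives $\psi^p\le\E\|z+Mu\|_p^p\le\varphi(1)^p$.

For sharpness, take $z=(1,1)^\T$ and $M=(1,-1)^\T$. Optimizing over $Z$ with diagonal entries $2^{-2/q}$ gives $\psi(z,M,r)\ge2^{1/p}\sqrt{1+r^2}$. On the other hand, $\varphi(\kappa r)=2^{1/p}(1+(p-1)\kappa^2r^2/2+O(r^4))$ as $r\to0$. So $\kappa^2\ge q-1$ is necessary.
\end{proof}

Together with (\ref{eq:KKT}), this already strengthens the screening theorem of \cite{WLY} on its own ball. It applies equally to balls built from inexact solutions, such as those of \cite{Gap,RYU}.

\begin{corollary}[SLS$_b$]\label{cor:ball}
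Let $2\le q<\infty$ and $\|\theta^*(\lambda'')-o\|\le r$. If $\psi(Ao,A,r)<1$, then $X_i=0$ at $\lambda''$. This condition holds whenever Smin's inequality $\|Ao\|_p+rT_A<1$ holds. It also holds whenever the exact test succeeds on the concentric ball of radius $\sqrt{q-1}\,r$.
\end{corollary}

For the other exponents we use explicit bounds. When $q=1$, we have exactly $\varphi(r)=\max_j(|z_j|+r\|a_j\|)$.

\begin{lemma}\label{lem:inf}
Let $q=\infty$ and $U=\|z\|_1+r\|M^\T{\rm sgn}(z)\|+2\sum_j(r\|a_j\|-|z_j|)_+$. Then $\varphi(r)\le U\le\varphi(3\sqrt n\,r)$.
\end{lemma}

\begin{proof}
The first inequality follows from $|x+h|\le|x|+{\rm sgn}(x)h+2(|h|-|x|)_+$. By (\ref{eq:phi}), $G(r)=\varphi(r)-\|z\|_1$ is convex and nondecreasing, with $G(0)=0$ and $G(r)\ge r\|M^\T{\rm sgn}(z)\|$.

Let $J=\{j:r\|a_j\|>|z_j|\}$. Averaging over signs shows that some signed sum of the $a_j$, $j\in J$, has norm at least $\sum_J\|a_j\|/\sqrt n$. So some $u$ with $\|u\|\le\sqrt n\,r$ has $\sum_J|\ip{a_j}u|\ge r\sum_J\|a_j\|$. Average over $\pm u$, using $\frac12(|x+h|+|x-h|)=|x|+(|h|-|x|)_+$. This gives $G(\sqrt n\,r)\ge\sum_J(r\|a_j\|-|z_j|)$. Hence $U-\|z\|_1\le3G(\sqrt n\,r)\le G(3\sqrt n\,r)$.
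\end{proof}

\begin{lemma}\label{lem:large}
Let $1<q<2$ and $T\ge N:=\|M\|_{2\to p}$. Let $L=p\|M^\T({\rm sgn}(z_j)|z_j|^{p-1})_j\|$, and let $H$ be the largest eigenvalue of $M^\T{\rm diag}(|z_j|^{p-2})M$. Then
\[
\varphi(r)\le U:=\big(\|z\|_p^p+rL+\tfrac32p^2r^2H+\tfrac12(prT)^p\big)^{1/p}.
\]
If $\varphi(r)\le1$, then each of $rL$, $\frac p2r^2H$ and $(rN)^p$ is at most $1-\|z\|_p^p$.
\end{lemma}

\begin{proof}
Here $p>2$. The first-order Taylor remainder of $|x+h|^p$ at $h=0$ is at most $\frac12p^2(|x|+|h|)^{p-2}h^2$. This is at most $\frac32p^2|x|^{p-2}h^2$ if $|h|\le|x|/(p-1)$, and at most $\frac12(p|h|)^p$ otherwise. Summing over coordinates gives $\varphi(r)\le U$.

The bound on $rL$ follows from convexity of $\|\cdot\|_p^p$. The other two follow by averaging over $\pm u$, since
\[
\tfrac12(|x+h|^p+|x-h|^p)\ge(x^2+h^2)^{p/2}\ge|x|^p+\max\{\tfrac p2|x|^{p-2}h^2,\ |h|^p\}.\qedhere
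\]
\end{proof}

\subsection{The Screening Rule}\label{s:rule}

Note that $\ip by=1+\tau\|b\|^2>0$. If $y$ is parallel to $b$, then $t$ is a negative multiple of $s$. In that case $\D(\Delta)=\{0\}$, and we discard the group.

Otherwise, let $\omega_1,\omega_2$ be the basis of ${\rm span}(b,y)$ dual to $(-b,y)$. Let $\Pi$ be the orthogonal projector onto the complement of this plane. Every vector decomposes as $u=s(u)\omega_1+t(u)\omega_2+\Pi u$. Define
\[
Q(s,t)=\|s\omega_1+t\omega_2\|,\qquad R_\Delta(s,t)^2=\Delta t-\tau s-Q(s,t)^2,
\]
\[
z(s,t)=A(\theta'+s\omega_1+t\omega_2),\qquad M=A\Pi .
\]
Inverting the Gram matrix of $(-b,y)$ shows that $\ip{\omega_1}{\omega_2}>0$. So $Q$ is nondecreasing in each of $s,t\ge0$.

We call $(s,t)$ a \emph{slice} of $\D(\Delta)$ if $0\le s\le2$ and $R_\Delta(s,t)^2\ge0$. The points of $\D(\Delta)$ with these coordinates form a ball of radius $R_\Delta(s,t)$ in the range of $\Pi$. The maximum of $\|A(\theta'+u)\|_p$ on this ball is $\varphi(z(s,t),M,R_\Delta(s,t))$. For every slice and every $K\ge1$,
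\begin{equation}\label{eq:scale}
R_{K\Delta}(s,t)\ge\sqrt K\,R_\Delta(s,t),
\end{equation}
because $\tau s+Q^2\ge0$. This inequality converts a guarantee on the radius into a guarantee on the step.

Only finitely many slices need to be tested. Fix a rational $\eps\in(0,1]$. Choose rational numbers $r_0,s_0>0$, of length polynomial in the input length and $\log(1/g)$, such that
\[
r_0T_A<g,\qquad s_0\|\omega_1\|\le\eps r_0,\qquad\tau s_0\le\eps r_0^2 .
\]
Let $\mathcal S$ consist of $0$ and the numbers $2(1+\eps)^{-j}$, $j\ge0$, down to the first that is at most $s_0$. Let $\mathcal T$ consist of the numbers $(1+\eps)^jr_0^2/\Delta$, $j\ge0$, up to the first that is at least $\Delta\|y\|^2$. Both sets have polynomial size. Put $\Delta_1=(1+\eps)^6\Delta$.

\begin{lemma}\label{lem:grid}
Every $u\in\D(\Delta)$ with $\|u\|\ge r_0$ is a convex combination of points $\tilde u\in\D(\Delta_1)$ with $(s(\tilde u),t(\tilde u))\in\mathcal S\times\mathcal T$.
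\end{lemma}

\begin{proof}
Write $s=s(u)$ and $t=t(u)$. Then $0\le s\le2$ and $r_0^2/\Delta\le t\le\Delta\|y\|^2$, so $(s,t)$ lies in a cell of the grid. Each corner $(\tilde s,\tilde t)$ of this cell satisfies
\[
\tilde s\le(1+\eps)s+s_0,\qquad t/(1+\eps)\le\tilde t\le(1+\eps)t .
\]
The vector $u$ is a convex combination of the points $\tilde u=\tilde s\omega_1+\tilde t\omega_2+\Pi u$. By the monotonicity of $Q$, we have $\|\tilde u\|\le(1+\eps)\|u\|+\eps r_0\le(1+2\eps)\|u\|$. Also $\tau\tilde s\le(1+\eps)\tau s+\eps\|u\|^2$. Therefore
\[
\|\tilde u\|^2+\tau\tilde s\le(1+\eps)^5(\|u\|^2+\tau s)\le(1+\eps)^5\Delta t\le\Delta_1\tilde t.\qedhere
\]
\end{proof}

Let $U(z,M,r)$ denote $\varphi$ if $q=1$, the bound of Lemma~\ref{lem:large} if $1<q<2$, $\psi$ if $2\le q<\infty$, and the bound of Lemma~\ref{lem:inf} if $q=\infty$. Let $\zeta$ be as in Lemma~\ref{lem:margin}. Put $\zeta'=\zeta/(4p)$ if $1<q<2$, and $\zeta'=\zeta/2$ otherwise. The rule is given in Algorithm~\ref{alg}.

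\begin{algorithm}
\caption{SLS: slice screening for one group}\label{alg}
\begin{algorithmic}[1]
\REQUIRE local data, a step $\Delta>0$, and $\eps\in(0,1]$
\STATE If $y$ is parallel to $b$, discard the group and stop
\FOR{each $(s,t)\in\mathcal S\times\mathcal T$ that is a slice of $\D(\Delta_1)$}
\STATE Compute an upper estimate of $U(z(s,t),M,R_{\Delta_1}(s,t))$ with error at most $\zeta'$
\ENDFOR
\STATE Discard the group if all the estimates are below $1$; otherwise keep it
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
SLS is a safe and efficient groupwise rule. It has loss $(1+\eps)^8K$, where
\[
K=\begin{cases}
q-1,&2\le q<\infty,\\
1,&q=1,\\
9n,&q=\infty,\\
16(p\alpha)^q,&1<q<2 .
\end{cases}
\]
In the last case, the bound $T$ of Lemma~\ref{lem:large} is supplied by any polynomial-time algorithm with $N\le T\le\alpha N$.
\end{theorem}

\begin{proof}
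The rule evaluates $U$ polynomially many times, to accuracy $\zeta'$, so it is efficient.

Suppose that it discards the group. Since $U\ge\varphi$, we have $\|A(\theta'+\tilde u)\|_p<1$ at every point $\tilde u$ of every tested slice. By Lemma~\ref{lem:grid} and convexity, the same holds at every $u\in\D(\Delta)$ with $\|u\|\ge r_0$. If $\|u\|<r_0$, then $\|A(\theta'+u)\|_p\le1-g+r_0T_A<1$. Safety now follows from Lemma~\ref{lem:region} and (\ref{eq:KKT}).

Suppose next that $(1+\eps)^8K\Delta<\Delta^*$. By Lemma~\ref{lem:margin}, $\Phi(K\Delta_1)\le1-\zeta$. Fix a tested slice $(s,t)$, with $z=z(s,t)$ and $R=R_{\Delta_1}(s,t)$. By (\ref{eq:scale}),
\begin{equation}\label{eq:big}
\varphi(z,M,\sqrt K\,R)\le1-\zeta .
\end{equation}
If $q=1$ or $q\ge2$, then $U(z,M,R)\le\varphi(z,M,\sqrt K\,R)$, by definition, Theorem~\ref{thm:ball} or Lemma~\ref{lem:inf}. So every estimate is below $1$.

It remains to treat $1<q<2$, where $K\ge16p>32$. Put $d(t')=1-\|z(s,t')\|_p^p$, which is a concave function of $t'$, and write $d=d(t)$. By (\ref{eq:big}) and Lemma~\ref{lem:large},
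\[
d\ge\zeta,\qquad RL\le d/\sqrt{32},\qquad\tfrac32p^2R^2H\le3pd/K\le3d/16 .
\]
To bound the last term of $U$, put $k=K/2$, $t_-=t/2$ and $t_+=(k+1)t/2$. Then $t=(1-1/k)t_-+t_+/k$. We have $Q(s,t_-)\le Q(s,t)$ and $Q(s,t_+)\le Q(ks,kt)=kQ(s,t)$. It follows that
\[
R_{K\Delta_1}(s,t_-)^2\ge R^2,\qquad R_{K\Delta_1}(s,t_+)^2\ge k^2R^2 .
\]
So $(s,t_\pm)$ are both slices of $\D(K\Delta_1)$. Thus $d(t_-)\ge0$, and Lemma~\ref{lem:large} gives $d(t_+)\ge(kRN)^p$. By concavity, $d\ge k^{p-1}(RN)^p$. Since $k^{p-1}=8^{p-1}(p\alpha)^p$, we obtain $\frac12(pRT)^p\le d/16$. Altogether,
\[
U^p\le1-d+d\Big(\frac1{\sqrt{32}}+\frac3{16}+\frac1{16}\Big)\le1-\frac\zeta2 .
\]
Hence $U\le1-\zeta/(2p)$, and again every estimate is below $1$.
\end{proof}

\begin{remark}
For $1<q<2$ one may take the interpolation bound $T=\|M\|_{2\to2}^{2/p}\|M\|_{2\to\infty}^{1-2/p}$ (cf.\ \cite{Steinberg}). Since $\|M\|_{2\to2}\le n^{1/2-1/p}N$ and $\|M\|_{2\to\infty}\le N$, it has $\alpha=n^{(p-2)/p^2}$. The loss is then $O(n^{(q-1)(2-q)/q})$, and this exponent is at most $3-2\sqrt2<0.18$.
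\end{remark}

\begin{remark}
For $2\le q<\infty$, SLS reads $A$ only through $AA^\T$, $A\theta'$ and $Ab$. The first is computed once for the whole path. The other two need one scan of the data, as in Smin. The convex programs then have size $n\times n$, whatever the number of samples or groups. They cost more than (\ref{eq:sphere}), so it is natural to run SLS only on the groups that survive Smin and Corollary~\ref{cor:ball}.
\end{remark}

\section{Limits on the Performance of Screening Methods}

All the examples in this section use
\[
\lambda'=\tau=1,\qquad b=e_1,\qquad\theta'=e_1+e_2,\qquad y=2e_1+e_2 .
\]
Write $u=(-s,x,f)$ with $f\in\R^{m-2}$. Then (\ref{eq:D}) reads
\begin{equation}\label{eq:std}
0\le s\le2,\qquad s^2+(1+2\Delta)s+\|f\|^2\le x(\Delta-x).
\end{equation}
In particular, $0\le x\le\Delta$, $s\le\Delta^2/4$, $\|f\|\le\Delta/2$ and $\|f\|^2\le\Delta x$ on $\D(\Delta)$.

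\subsection{Comparison with Smin and Other Sphere Tests}

\begin{theorem}\label{thm:sphere}
Let $1<q\le\infty$. No rule of the form (\ref{eq:sphere}), with a ball containing $\theta'+\D(\Delta)$ and with $T\ge\|A\|_{2\to p}$, has finite loss. Neither does exact maximization over the ball of Smin. Both statements hold already for $n=2$ and $m=3$.
\end{theorem}

\begin{proof}
For $0<g<1$ let
\[
A\theta=2^{-1/p}\big((1-g)\theta_1+2\theta_3,\ (1-g)\theta_1-2\theta_3\big).
\]
For a uniform random sign $\xi$ and reals $v,w$, we have
\[
\max\{|v|,|w|\}\le\|v+w\xi\|_{L_p}\le(v^2+\max\{1,p-1\}w^2)^{1/2}.
\]
For $p>2$ the upper bound is Bonami's inequality \cite{Bonami}. By (\ref{eq:std}), $\Phi(\Delta)^2\le1-g+p\Delta^2$. Hence $\Delta^*\ge\sqrt{g/p}$.

A ball containing $\theta'+\D(\Delta)$ contains $\theta'$ and $\theta'+\Delta e_2$. So $r\ge\Delta/2$ and $o_1\ge1-r$. Since $T\ge2$,
\[
\|Ao\|_p+rT\ge(1-g)(1-r)+2r\ge1-g+\Delta/2 .
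\]
Thus (\ref{eq:sphere}) requires $\Delta<2g$. The ball of Smin has center $\theta'+\Delta e_2/2$ and radius $\Delta/2$. The exact test on it requires $(1-g)(1+\Delta/2)<1$, that is, $\Delta<2g/(1-g)$. In both cases the ratio of $\Delta^*$ to the admissible step tends to infinity as $g\to0$.
\end{proof}

\subsection{Optimality for $q>2$}

Let $P$ be the normalized adjacency matrix of a regular graph on $n$ vertices. It is symmetric and doubly stochastic. The \emph{Small-Set Expansion Hypothesis} (SSEH) \cite{RS} is an open conjecture. It asserts that for every $\eta>0$ there is $\delta>0$ such that, with $k=\delta n$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] some set $S$ of $k$ vertices has $\ip{\one_S}{P\one_S}\ge(1-\eta)k$.
\item[No:] every set $S$ of $k$ vertices has $\ip{\one_S}{P\one_S}\le\eta k$.
\end{description}
We may assume $k\ge2$. In the No case, averaging over $S$ gives $(k-1)/(n-1)\le\eta$. So we may also assume $\delta\le2\eta$. Put $W=P-\frac1n\one\one^\T=(I-\frac1n\one\one^\T)P$, a symmetric matrix of spectral norm at most $1$.

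\begin{lemma}\label{lem:no}
Fix $\sigma,c>0$. In the No case, let $\|f\|\le1$, $h=\sigma\sqrt k\,Wf$ and $J=\{j:|h_j|\ge c\}$. Then $|J|=O(\sqrt\eta\,k)$, with a constant depending only on $\sigma$ and $c$.
\end{lemma}

\begin{proof}
First, $|J|\le\sigma^2k/c^2$. The entries of $P\one_J$ lie in $[0,1]$ and sum to $|J|$. So $\|P\one_J\|^2\le\ip{\one_{J'}}{P\one_J}$, where $J'$ indexes the $|J|$ largest entries. Split $J$ and $J'$ into $O(1)$ parts of size at most $k/2$. Any two parts lie in a common set of $k$ vertices, so each pair contributes at most $\eta k$. Thus $\|P\one_J\|^2=O(\eta k)$.

Let $\chi$ equal ${\rm sgn}(h)$ on $J$ and $0$ elsewhere. Then
\[
c|J|\le\ip\chi h\le\sigma\sqrt k\,\|W\chi\|\le\sigma\sqrt k\,\|P\one_J\|=O(\sqrt\eta\,k).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
Assume SSEH and ${\rm P}\ne{\rm NP}$. For $2<q\le\infty$, no efficient groupwise rule has a constant loss $K<q-1$.
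\end{theorem}

\begin{proof}
Here $1\le p<2$ and $K(p-1)<1$. Choose a rational $\eps>0$ with $K(p-1+2\eps)<1-\eps$, and put
\[
\beta=p-1+\eps,\qquad\sigma^2=\frac4{\eps\beta},\qquad g=\eps\delta,\qquad\gamma=\frac{2(1-\eps)\delta}\eps .
\]
Constants below depend only on $p$ and $\eps$, and $\eta$ is chosen small in terms of them. With $m=n+2$ and $\theta=(\theta_1,\theta_2,f)$, define
\[
A\theta=n^{-1/p}(\ell\one+h),\qquad\ell=(1-g+\gamma)\theta_1-\gamma\theta_2,\qquad h=\sigma\sqrt k\,Wf .
\]
At $\theta=\theta'+u$ we have $\ell=1-g-(1-g+\gamma)s-\gamma x$. In particular, $\|A\theta'\|_p=1-g$.

\emph{Yes case.} Take $s=0$, $x=\eps$ and $f=-2\one_S/(\sigma\sqrt k)$. Then $\|f\|^2=\eps\beta$, so $u\in\D(\beta+\eps)$ by (\ref{eq:std}). Also $\ell\one+h=(1+\eps\delta)\one-2P\one_S$. Since $n^{-1/p}\|\cdot\|_p\ge n^{-1}\|\cdot\|_1$,
\[
\Phi(\beta+\eps)\ge\frac1n\ip{\one-2\one_S}{(1+\eps\delta)\one-2P\one_S}\ge1+\eps\delta(1-2\delta)-4\eta\delta\ge1+\frac{\eps\delta}2 .
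\]

\emph{No case.} Let $u\in\D(1-\eps)$. Then $x\le1$, $s\le1/4$ and $\|f\|^2\le(1-\eps)x\le1$. Hence
\[
\tfrac12\le\ell\le\ell_+:=1-g-\gamma x,\qquad\sum_jh_j=0,\qquad\frac{\beta\|h\|^2}{2n}\le\gamma x .
\]
There are constants $c,C>0$ such that, for all real $v$,
\[
|1+v|^p\le1+pv+\tfrac p2\beta v^2+C\cdot\one\{|v|\ge2c\}.
\]
Near $0$ this follows from Taylor's theorem, because $\beta>p-1$. Elsewhere it holds because $|1+v|^p-1-pv-\frac p2\beta v^2$ is bounded above when $p<2$. Apply it with $v=h_j/\ell$, average over $j$, and use Lemma~\ref{lem:no}. This gives
\[
\|A\theta\|_p^p\le\ell^p\big(1+p\gamma x/\ell^2+O(\sqrt\eta\,\delta)\big),\qquad\text{and so}\qquad\|A\theta\|_p\le\ell+\gamma x/\ell+O(\sqrt\eta\,\delta).
\]
For $\gamma\le1/4$, the function $\ell+\gamma x/\ell$ is nondecreasing on $[\frac12,1]$. Its value at $\ell_+$ is $1-g+\gamma x(1/\ell_+-1)=1-\eps\delta+O(\delta^2)$. Therefore $\Phi(1-\eps)\le1-\eps\delta/2$.

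We have $\|\theta\|<4$ on $\theta'+\D(1)$. So we can round $A$ to a rational matrix of polynomial length while changing $\|A\theta\|_p$ there by less than $\eps\delta/4$. Now run the rule with $\Delta=\beta+\eps$. In the Yes case $\Phi(\Delta)>1$, and a safe rule must keep the group by Theorem~\ref{thm:horizon}. In the No case $K\Delta<1-\eps\le\Delta^*$, and the rule must discard it. This distinguishes the two cases in polynomial time.
\end{proof}

For $q>2$, the proof of Theorem~\ref{thm:main} uses only the property $\varphi(r)\le U\le\varphi(\sqrt K\,r)$. So, under the same assumptions, no polynomial-time computable bound can improve the factor $\sqrt{q-1}$ in Theorem~\ref{thm:ball}.

\subsection{Optimality for $1<q<2$}

\begin{theorem}\label{thm:converse}
Let $1<q<2$. An efficient groupwise rule with loss $K$ on groups of size $n+1$ yields an approximation of the $2\to p$ norm of matrices with $n$ rows within the factor $(16K)^{1/q}$. The running time is polynomial in the input length and $\log K$.
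\end{theorem}

\begin{proof}
Scale the given nonzero matrix $W$ so that its largest entry in absolute value is $4$. Then $N=\|W\|_{2\to p}$ satisfies $4\le N\le N_0$, where $N_0$ is four times the number of entries. Put $g=N_0^{-2}\le N^{-q}\le1/4$, and define $A\theta=((2-g)\theta_1-\theta_2,\ Wf)$. At $\theta'+u$, the first coordinate is $1-g-(2-g)s-x$.

For $\Delta=N^{-q}$, this coordinate lies in $[0,1-x]$ on $\D(\Delta)$. Since $p>2$ and $x\le\Delta$,
\[
\|A(\theta'+u)\|_p^p\le1-x+N^p(\Delta x)^{p/2}\le1-x+N^p\Delta^{p-1}x=1 .
\]
For $\Delta>8N^{-q}$, take $s=0$ and $x=\|f\|=\Delta/2$, with $\|Wf\|_p=N\Delta/2$. Then
\[
\|A(\theta'+u)\|_p^p\ge1-p(g+\Delta/2)+(N\Delta/2)^p>1,
\]
because $g\le\Delta/2$ and $N^p\Delta^{p-1}>8^{p-1}\ge p2^p$. Hence $N^{-q}\le\Delta^*\le8N^{-q}\le2$.

Run the rule for $\Delta=1,\frac12,\frac14,\dots$ until it first discards the group, say at $\hat\Delta$. By Theorem~\ref{thm:horizon} and the definition of loss, $\Delta^*/(2K)\le\hat\Delta\le\Delta^*$. So $(8/\hat\Delta)^{1/q}$ lies between $N$ and $(16K)^{1/q}N$.
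\end{proof}

\section{Conclusion}

We have replaced the sufficient condition of Smin by a safe rule whose power is guaranteed relative to every groupwise rule. For $2\le q<\infty$ it reaches the horizon up to the factor $q-1+\eps$, whereas sphere tests have no finite guarantee. The constant is optimal under SSEH. For $1<q<2$, the best loss is determined, up to a constant depending on $q$, by the approximability of the $2\to\bar q$ norm.

Several questions remain. For $q=\infty$ there is a gap between the upper bound $O(n)$ and the conditional lower bound, which only excludes constants. Like Smin, Algorithm~\ref{alg} assumes an exact previous solution, although Corollary~\ref{cor:ball} does not. Finally, our results are theoretical, and we have not measured when the extra discarded groups repay the cost of the tests.

\end{document}
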